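# Ponzi schemes and deflators in illiquid markets with an infinite horizon

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study discrete-time markets with convex trading costs and portfolio constraints that never close. No liquidation date, admissibility condition or transversality condition is imposed. Under a recession condition that excludes arbitrarily large costless positions, we obtain a dual representation for superhedging costs of perpetual claims. The main result is a fundamental theorem of asset pricing for such markets when costs dominate linear reference prices that are arbitrage-free in each period. It says that there are no Ponzi schemes if and only if a single strictly positive deflator completes the market without creating one. Every feasible plan then satisfies the present value budget constraint under that deflator. For unconstrained markets with nonnegative prices and dividends, trivial initial information, and illiquidity costs that satisfy a monotonicity condition and an elasticity bound, we give a necessary and sufficient series test. It extends the criterion of Cass to incomplete markets and arbitrary maturities.

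**Key words:** Illiquidity, infinite horizon, Ponzi scheme, deflator, Cass criterion

## 1 Introduction

Pension systems, insurers and governments have no date by which they must unwind their positions. In a perfectly liquid market this makes hedging trivial, since any debt can be rolled over forever. Infinite horizon theories therefore restrict the strategies from the outset. Mathematical finance uses lower bounds on wealth; see e.g. Schachermayer [24]. Equilibrium theory uses debt limits or transversality conditions; see Magill and Quinzii [15], Levine and Zame [13] and Santos and Woodford [23]. In an illiquid market, each rollover has a cost that grows with the debt. This paper asks when such costs enforce repayment by themselves, and which prices then express the budget constraint.

Our starting point is the model of Pennanen [16, 18, 19], in which claims are sequences of payments and cash cannot be moved freely between dates. The duality theory of [19] requires liquidation at a fixed horizon. Its fundamental theorem concerns unconstrained markets whose costs grow at most linearly. Guasoni and Rásonyi [9] showed that superlinear frictions make admissibility conditions unnecessary on a finite time interval. On an infinite horizon superlinearity is not enough, and the answer depends on interest rates, market depth and the available maturities.

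The closest earlier results come from the theory of dynamic efficiency. Under curvature bounds, Cass [6] showed that a deterministic growth path is efficient exactly when the reciprocals of its discount factors have an infinite sum. Stochastic versions were studied by Zilcha [26], Chattopadhyay and Gottardi [7] and Barbie, Hagedorn and Kaul [3]. These criteria test one-period transfers against given supporting prices. Perpetual debt at linear prices is studied by Kocherlakota [12], Bloise, Polemarchakis and Vailakis [4] and Abel and Panageas [1]. In our setting the supporting prices are not given. An incomplete market has many deflators, and the budget constraint may fail under some of them, even under all that come from equivalent martingale measures (Example 13).

Sections 2 and 3 extend superhedging duality to the infinite horizon under the recession condition (R). Section 4 defines Ponzi schemes relative to linear reference prices that are dominated by the trading costs and arbitrage-free in each period. Under these two assumptions, Theorem 8 shows that the absence of Ponzi schemes can be certified by one deflator for all strategies at once. It holds on a general probability space and without integrability conditions. Theorem 11 turns this into a series test for unconstrained markets with nonnegative prices and dividends, trivial initial information and costs satisfying (13).

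Two restrictions should be kept in mind. Condition (R) excludes unlimited borrowing at a fixed rate. The series test, unlike Theorem 8, excludes proportional costs on sales relative to the reference price.

## 2 Superhedging without a terminal date

Let $(\Omega,\mathcal F,(\mathcal F_t)_{t=0}^\infty,P)$ be a filtered probability space with each $\mathcal F_t$ complete. The conditional expectation $E_t\xi$ given $\mathcal F_t$ is used whenever $\xi\ge0$ or $E_t|\xi|<\infty$. Relations between random variables hold almost surely. The space of adapted real sequences is denoted by $\mathcal M$, and the indicator function of a set $D$, in the sense of convex analysis, by $\delta_D$.

The portfolio chosen at time $t$ is an $\mathcal F_t$-measurable vector $x_t\in\mathbb R^{J_t}$, where $J_t$ is finite and $J_{-1}=\emptyset$. Passing from $x'$ to $x$ at time $t$ costs $H_t(x',x)$ units of cash, net of dividends. We assume that $H_t$ is an $\mathcal F_t$-measurable convex normal integrand with $H_t(0,0)=0$; see [22, Chapter 14].

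A *plan from $N$* consists of an $\mathcal F_N$-measurable inherited portfolio $x_{N-1}$ and adapted sequences $(x_t,c_t)_{t\ge N}$ such that
$$H_t(x_{t-1},x_t)+c_t\le 0,\qquad t\ge N.$$
Let $\mathcal C\subset\mathcal M$ be the convex set of claim processes $c$ that occur in plans from $0$. The *superhedging cost* of $c$ in terms of a premium process $p\in\mathcal M$ is
$$\pi(c)=\inf\{\alpha\in\mathbb R\mid c-\alpha p\in\mathcal C\}.$$

Write $H_t^\infty(z)=\sup_{\alpha>0}H_t(\alpha z)/\alpha$. Our basic assumption is that, almost surely,
$$H_t^\infty(0,x)>0\qquad\text{for all }x\ne0\text{ and all }t.\tag{R}$$

**Example 1 (Cost processes and constraints)** The model of [19], with dividends $d_t$ added, is
$$H_t(x',x)=S_t(x-x')+\delta_{D_t}(x)-d_t\cdot x'.$$
Here (R) says that $D_t^\infty\cap\{S_t^\infty\le0\}=\{0\}$, which is the condition of [19, Example 12]. It holds when costs are superlinear or market depth is finite. It also holds when short positions are bounded and $S_t$ dominates a strictly positive price vector. The models of [19] with horizon $T$ are obtained by letting $J_t=\emptyset$ for $t\ge T$.

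**Lemma 2** *Under (R), there is an adapted process $\beta\ge1$ such that*
$$H_t(x',x)\ge |x|/\beta_t-\beta_t(1+|x'|)\qquad\forall x',x.\tag{1}$$

**Proof.** Fix $t$ and $\omega$. Suppose that for each integer $\nu\ge1$ the inequality with $\beta_t=\nu$ fails at some $z^\nu=(x'^\nu,x^\nu)$. Since $H_t$ has an affine minorant, there is a constant $a$ with
$$(\nu-a)(1+|x'^\nu|)<(a+1)|x^\nu|.$$
Hence $|x^\nu|\to\infty$ and, along a subsequence, $z^\nu/|x^\nu|\to(0,x)$ with $|x|=1$. For $\alpha>0$ and large $\nu$, convexity gives $H_t(\alpha z^\nu/|x^\nu|)\le\alpha/\nu$. By lower semicontinuity, $H_t(0,\alpha x)\le0$, contrary to (R). The least integer $\beta_t\ge1$ satisfying (1) is measurable by [22, Theorem 14.37]. □

## 3 Dual representation by terminating price systems

A *price system from $N$* is an adapted sequence $(y_t,v_t)_{t\ge N}$ with $y_t\ge0$, $v_t\in\mathbb R^{J_{t-1}}$ and $E_t|v_{t+1}|<\infty$. Here $y_t$ values cash and $v_t$ values the incoming portfolio. The system is *terminating* if there is an $\mathcal F_N$-measurable integer $n$ such that $(y_t,v_t)=0$ on $\{t\ge n\}$. Its *penalties* are
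$$\gamma_t=\sup\{E_t[v_{t+1}]\cdot x-v_t\cdot x'-y_ta\mid H_t(x',x)\le a\}.$$
They are nonnegative and sublinear in $(y,v)$. For $\mathcal F_t$-measurable $x_{t-1}$, $x_t$ and $a$,
$$H_t(x_{t-1},x_t)\le a\quad\Longrightarrow\quad v_t\cdot x_{t-1}+y_ta+\gamma_t\ge E_t[v_{t+1}\cdot x_t].\tag{2}$$

Let $\mathcal Y$ be the set of bounded price systems from $0$ that vanish after some deterministic date. Put
$$\sigma(y,v)=E\sum_t\gamma_t,\qquad \langle c,y\rangle=E\sum_tc_ty_t.$$
Whenever we write $\langle c,y\rangle$, only those $y$ are considered for which every $c_ty_t$ is integrable. The next proof perturbs the incoming portfolio, as in the duality for problems of Bolza [17]. Its compactness argument follows the finite horizon ones in [18, 20].

**Theorem 3** *Assume (R). Then $\mathcal C$ is closed under coordinatewise convergence in probability, and*
$$c\in\mathcal C\iff\langle c,y\rangle\le\sigma(y,v)\quad\forall (y,v)\in\mathcal Y.$$
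*For all $c,p\in\mathcal M$ with $\pi(c)<\infty$,*
$$\pi(c)=\sup_{(y,v)\in\mathcal Y}\{\langle c,y\rangle-\sigma(y,v)\mid\langle p,y\rangle=1\}.$$

**Proof.** Let $\mathcal B$ be the convex set of adapted sequences $(c,u)$ for which some adapted $x$ satisfies
$$H_t(x_{t-1}-u_t,x_t)+c_t\le0\qquad\forall t.$$
Let $(c^\nu,u^\nu)\in\mathcal B$ converge coordinatewise in probability, and let $x^\nu$ be corresponding portfolio processes. Passing to a subsequence, we may assume that the convergence is almost sure. By (1) and induction, $b_t:=1+\sup_\nu|x_t^\nu|$ is finite. The sequences $(2^{-t}x_t^\nu/b_t)_t$ are thus bounded in the Hilbert sum of the spaces $L^2(\mathcal F_t;\mathbb R^{J_t})$. By Mazur's lemma, there are convex combinations of $x^\nu,x^{\nu+1},\dots$ that converge almost surely in every coordinate. Convexity and lower semicontinuity of $H_t$ now show that $\mathcal B$ is closed. So is $\mathcal C=\{c\mid(c,0)\in\mathcal B\}$.

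Let $(x,c)$ be a plan from $0$ and let $\sigma(y,v)<\infty$. Backward induction in (2), with $a=-c_t$, gives
$$v_t\cdot x_{t-1}\ge E_t\sum_{j\ge t}(y_jc_j-\gamma_j).$$
At $t=0$ this yields $\langle c,y\rangle\le\sigma(y,v)$.

For the converse, fix $c$ and $p$, let $\kappa_t=1/(1+|c_t|+|p_t|)$ and consider the Fréchet space
$$\mathcal X=\prod_t\Big(L^1(\mathcal F_t,\kappa_tP)\times L^1(\mathcal F_t,P;\mathbb R^{J_{t-1}})\Big).$$
The set $\mathcal B\cap\mathcal X$ is closed in $\mathcal X$. A continuous linear functional on $\mathcal X$ involves only finitely many coordinates. So if $c-\alpha p\notin\mathcal C$, there is a finitely supported adapted $(y,v)$, with $y_t/\kappa_t$ and $v_t$ bounded, such that
$$\langle c-\alpha p,y\rangle>\sup_{(c',u)\in\mathcal B\cap\mathcal X}E\sum_t(y_tc'_t+v_t\cdot u_t).$$
Any bounded $\mathcal F_t$-measurable selections $(x'_t,x_t,a_t)$ of $\operatorname{epi}H_t$ give an element of $\mathcal B\cap\mathcal X$, namely $c'_t=-a_t$ and $u_t=x_{t-1}-x'_t$. By the interchange rule [22, Theorem 14.60], the supremum is therefore at least $\sigma(y,v)$. Its finiteness forces $y\ge0$. With $\alpha=0$, this proves the description of $\mathcal C$.

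The inequality $\ge$ in the formula for $\pi$ follows from that description. If $\alpha<\pi(c)<\infty$, take $(y,v)$ as above and an $\alpha'>\alpha$ with $c-\alpha'p\in\mathcal C$. Then
$$\langle c-\alpha p,y\rangle>\sigma(y,v)\ge\langle c-\alpha'p,y\rangle,$$
so $\langle p,y\rangle>0$. After normalization, $\langle c,y\rangle-\sigma(y,v)>\alpha$. □

**Corollary 4** *Under (R), we have $\mathcal C\cap\mathcal M_+=\{0\}$ if and only if there are $(y^\nu,v^\nu)\in\mathcal Y$ with $\sigma(y^\nu,v^\nu)\to0$ and $y^\nu_t\to\infty$ almost surely for every $t$.*

**Proof.** For sufficiency, apply Theorem 3 and Fatou's lemma to $c\wedge1$, where $c\in\mathcal C\cap\mathcal M_+$.

For necessity, fix $t$ and consider the convex set $A=\{y_t\mid(y,v)\in\mathcal Y,\ \sigma(y,v)\le1\}$. By Theorem 3 and scaling, every nonzero $\eta\in L^0_+(\mathcal F_t)$ satisfies $E[\eta y_t]>1$ for some $y_t\in A$. The bipolar theorem of [5] identifies the bipolar of $A$ with its closed convex solid hull, so the solid hull of $A$ is dense in $L^0_+(\mathcal F_t)$. There are thus systems $(y^{\nu,t},v^{\nu,t})$ with $\sigma\le1$ and $P(y_t^{\nu,t}<4^\nu)<2^{-\nu}$. Take $(y^\nu,v^\nu)=2^{-\nu}\sum_{t\le\nu}(y^{\nu,t},v^{\nu,t})$ and use the Borel–Cantelli lemma. □

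Each of these dual variables ignores all sufficiently late payments. The rest of the paper is about replacing them by one strictly positive process.

## 4 Ponzi schemes and arbitrage

To measure debt we fix *reference prices*. These are adapted processes $s_t\in\mathbb R^{J_t}$ and $r_t\in\mathbb R^{J_{t-1}}$ such that
$$H_t(x',x)\ge s_t\cdot x-r_t\cdot x'\qquad\forall x',x.\tag{3}$$
In Example 1 one can take any $s_t\in\partial S_t(0)$ and $r_t=s_t+d_t$.

A *deflator* is a strictly positive adapted process $q$ with $q_0=1$ whose *kernels* $m_{t+1}=q_{t+1}/q_t$ satisfy
$$E_t[m_{t+1}|r_{t+1}|]<\infty,\qquad E_t[m_{t+1}r_{t+1}]=s_t.\tag{4}$$
We will use the Dalang–Morton–Willinger theorem [8] in its numeraire-free form, which is the linear one-period case of [19, Theorem 14]. It says that a strictly positive $m_{t+1}$ satisfying (4) exists if and only if every $\mathcal F_t$-measurable $h$ with $s_t\cdot h\le0\le r_{t+1}\cdot h$ satisfies both inequalities as equalities. From now on we assume that
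$$\text{the reference prices satisfy (3) and admit a deflator }\bar q.\tag{D}$$

**Definition 5** *Let $x_{N-1}$ be $\mathcal F_N$-measurable and let $(x_t,W_t)_{t\ge N}$ be adapted, with $W_t$ real and $W_t\ge0$ for $t>N$. The pair $(x,W)$ is* funded *if there is an adapted $h$ with*
$$H_t(x_{t-1},x_t)+s_t\cdot h_t\le W_t,\qquad r_{t+1}\cdot h_t=W_{t+1},\qquad t\ge N.$$
*Given a deflator $q$, the pair is* $q$-funded *if*
$$H_t(x_{t-1},x_t)+E_t[m_{t+1}W_{t+1}]\le W_t,\qquad t\ge N.\tag{5}$$
*Its* net worth *is $Y_t=W_t+r_t\cdot x_{t-1}$. A funded pair with $P(Y_N<0)>0$ is a* Ponzi scheme. *A $q$-funded pair with $P(Y_N<0)>0$ is a* $q$-Ponzi scheme.

The process $W$ is a reserve that receives the proceeds of the strategy, pays its costs and is never overdrawn after time $N$. In a Ponzi scheme, the debt $-r_N\cdot x_{N-1}$ exceeds the capital $W_N$ that suffices to service it forever. Plain rollovers correspond to $W=0$.

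In a funded pair, the reserve is invested in the existing assets at reference prices. In a $q$-funded pair, the market has been completed: the reserve may buy any nonnegative payoff at its $q$-price. By (4), a funded pair is $q$-funded for every deflator $q$. By (3), every $q$-funded pair satisfies
$$Y_t\ge E_t[m_{t+1}Y_{t+1}].\tag{6}$$

When $s$ gives the marginal prices, Ponzi schemes amount to arbitrage in the market that includes the reserve. Let $\mathcal C^+$ be the set of $c\in\mathcal M$ for which there are adapted $x$ and $h$ with
$$H_t(x_{t-1},x_t)+s_t\cdot h_t+c_t\le r_t\cdot h_{t-1},\qquad r_{t+1}\cdot h_t\ge0,\qquad t\ge0.$$

**Proposition 6** *Assume (D). If there are no Ponzi schemes, then $\mathcal C^+\cap\mathcal M_+=\{0\}$. The converse holds if, almost surely, $H_t(0,\theta x)/\theta\to s_t\cdot x$ as $\theta\downarrow0$ for all $t$ and $x$.*

**Proof.** Let $c\in\mathcal C^+\cap\mathcal M_+$ and $W_t=r_t\cdot h_{t-1}$. Then $Y_0=0$ and $Y_t\ge c_t+E_t[\bar m_{t+1}Y_{t+1}]$. The pair $(x,W)$ is funded from every date, so in the absence of Ponzi schemes $Y\ge0$. Induction gives $Y=0$ and $c=0$.

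Conversely, a Ponzi scheme has $s_N\cdot(x_N+h_N)\le Y_N<0$ on some $A\in\mathcal F_N$ of positive probability. Choose an $\mathcal F_N$-measurable $\theta\in[0,1]$ that vanishes off $A$ and satisfies $H_N(0,\theta x_N)+\theta s_N\cdot h_N<0$ on $A$. Hold nothing before $N$ and follow $(\theta x,\theta h)$ from $N$ on. This releases cash on $A$ at time $N$ and, by convexity, needs none later. □

Terminating price systems give lower bounds on net worth. The relevant ones are those for which $y/q$ is nonincreasing. Such factorizations are familiar from borrowing constraints; see He and Pagès [11] and [19, Example 7].

**Lemma 7** *Let $q$ be a deflator and $(y,v)$ a terminating price system from $N$ with $y/q$ nonincreasing and $E_N\sum_t\gamma_t<\infty$. Every $q$-funded pair from $N$ satisfies*
$$y_NW_N+v_N\cdot x_{N-1}+E_N\sum_{t\ge N}\gamma_t\ge0.$$

**Proof.** Apply (2) with $a=W_t-E_t[m_{t+1}W_{t+1}]$. Since $y_{t+1}\le m_{t+1}y_t$ and $W_{t+1}\ge0$,
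$$y_tW_t+v_t\cdot x_{t-1}+\gamma_t\ge E_t[y_{t+1}W_{t+1}+v_{t+1}\cdot x_t].$$
Now use backward induction on each event where the termination date is constant. □

## 5 Fundamental theorem of asset pricing

The following is the main result.

**Theorem 8** *Under (R) and (D), the following are equivalent.*

(a) *There are no Ponzi schemes.*

(b) *For every $N$ and every $\mathcal F_N$-measurable $\varepsilon>0$, there are a deflator $q$ and a terminating price system $(y,v)$ from $N$ such that $y_N=1$, $y/q$ is nonincreasing and*
$$|v_N-r_N|+E_N\sum_{t\ge N}\gamma_t<\varepsilon.\tag{7}$$

(c) *There is a deflator $q$ for which there are no $q$-Ponzi schemes.*

*The deflator in* (c) *can be chosen to agree with any given deflator up to any given date. Under any deflator as in* (c), *every plan $(x,c)$ from every date $N$ satisfies the budget constraint*
$$E_N\sum_{t\ge N}q_tc_t^+\le q_Nr_N\cdot x_{N-1}+E_N\sum_{t\ge N}q_tc_t^-.\tag{8}$$

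**Proof.** Funded pairs are $q$-funded, so (c) implies (a). We prove that (a) implies (b) in three steps.

*Step 1: separation.* Let $\Sigma_t$ be the support of the regular $\mathcal F_t$-conditional distribution of $r_{t+1}$. Define the $\mathcal F_t$-measurable closed convex cone
$$K_t=\{h\in\operatorname{span}\Sigma_t\mid h\cdot z\ge0\ \ \forall z\in\Sigma_t\}.$$
An $\mathcal F_t$-measurable $h$ satisfies $r_{t+1}\cdot h\ge0$ exactly when it is the sum of a selection of $K_t$ and a portfolio with zero payoff. By (4), portfolios with zero payoff have zero price. By (4) and measurable selection, $s_t\cdot h>0$ for all $h\in K_t\setminus\{0\}$.

Consider an auxiliary market with dates $N-1,N,N+1,\dots$ and information $\mathcal F_N,\mathcal F_N,\mathcal F_{N+1},\dots$. Its costs are
$$\begin{aligned}
\tilde H_{N-1}(x)&=\delta_{\{|\cdot|\le1\}}(x),\\
\tilde H_N(x';x,h)&=H_N(x',x)+r_N\cdot x'+s_N\cdot h+\delta_{K_N}(h),\\
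\tilde H_t(x',h';x,h)&=H_t(x',x)-r_t\cdot h'+s_t\cdot h+\delta_{K_t}(h),\qquad t>N.
\end{aligned}$$
This market satisfies (R). Let $A\in\mathcal F_N$ have positive probability. The claim that pays $\varepsilon1_A$ at time $N$, and nothing at other times, cannot be hedged in it at zero cost. Indeed, a hedge would give a Ponzi scheme with $W_N=-r_N\cdot x_{N-1}-\varepsilon1_A$.

Theorem 3 thus gives a price system for the auxiliary market with
$$E\sum_{t\ge N-1}\tilde\gamma_t<E[y_N\varepsilon1_A].$$
Denote its portfolio component at time $N$ by $v_N-y_Nr_N$, and at times $t>N$ by $(v_t,w_t)$. Since $\tilde H_t$ is linear in $h'$, finiteness of $\tilde\gamma_t$ forces $w_t=y_tr_t$. Finiteness of the supremum over $h$ then gives
$$E_t[y_{t+1}|r_{t+1}|]<\infty,\qquad\big(y_ts_t-E_t[y_{t+1}r_{t+1}]\big)\cdot h\ge0\quad\forall h\in K_t,\ t\ge N.\tag{9}$$
What remains of the penalties is $\tilde\gamma_{N-1}=|v_N-y_Nr_N|$ and $\tilde\gamma_t=\gamma_t$ for $t\ge N$. Hence
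$$|v_N-y_Nr_N|+E_N\sum_{t\ge N}\gamma_t<\varepsilon y_N$$
on an $\mathcal F_N$-measurable subset of $A$ of positive probability. On that subset we divide by $y_N$. As $A$ was arbitrary, countably many disjoint sets of this kind cover $\Omega$ up to a null set. Pasting gives a terminating price system from $N$ that satisfies $y_N=1$, (7) and (9). Let $n>N$ be its termination date.

*Step 2: positivity.* Put $\bar y_N=1$ and
$$\bar y_{t+1}=\bar y_t\min\Big\{\frac{\bar m_{t+1}}2,\frac1{\beta_t\beta_{t+1}}\Big\}1_{\{t+1<n\}}.$$
Then $\bar y_t>0$ on $\{t<n\}$ and $\bar y_t\beta_t\le\beta_N$. We construct $\bar v$ backwards, starting from $\bar v_t=0$ on $\{t\ge n\}$, so that
$$|\bar v_t|\le\bar y_t\beta_t,\qquad\bar\gamma_t\le\bar y_t\beta_t.\tag{10}$$

Suppose that $\bar v_{t+1}$ has been chosen and that $t<n$. Then $|E_t\bar v_{t+1}|\le\bar y_t/\beta_t$, so (1) gives
$$\bar y_tH_t(x',x)-E_t[\bar v_{t+1}]\cdot x\ge-\bar y_t\beta_t(1+|x'|).$$
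The left side is convex in $(x',x)$, and the right side is finite and concave. By Fenchel's theorem [21, Theorem 31.1], an affine function lies between them. It must have the form $-\bar v_t\cdot x'-b$ with $|\bar v_t|\le\bar y_t\beta_t$ and $b\le\bar y_t\beta_t$. The closed measurable set of vectors $\bar v_t$ satisfying (10) is thus nonempty, and we take a measurable selection.

The left side of (7) is finite for $(\bar y,\bar v)$. So (7) remains true when $(y,v)$ is replaced by $(1-\eta)(y,v)+\eta(\bar y,\bar v)$ for a sufficiently small $\mathcal F_N$-measurable $\eta\in(0,1)$. We make this replacement.

*Step 3: the kernels.* On $\{t<n\}$ we now have $y_t>0$. Put $\tilde s_t=y_ts_t-E_t[y_{t+1}r_{t+1}]$ there, and $\tilde s_t=s_t$ elsewhere. By (9) and the inequality $\bar y_{t+1}\le\bar y_t\bar m_{t+1}/2$, we have on $\{t<n\}$
$$\tilde s_t\cdot h\ge\tfrac12\eta\bar y_t\,s_t\cdot h>0\qquad\forall h\in K_t\setminus\{0\}.$$
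Also, $\tilde s_t$ vanishes on portfolios with zero payoff. The one-period market $(\tilde s_t,r_{t+1})$ is therefore arbitrage-free. The Dalang–Morton–Willinger theorem gives a $\mu_{t+1}>0$ with $E_t[\mu_{t+1}|r_{t+1}|]<\infty$ and $E_t[\mu_{t+1}r_{t+1}]=\tilde s_t$. Define
$$m_{t+1}=(y_{t+1}+\mu_{t+1})/y_t\quad\text{on }\{N\le t<n\},$$
and $m_{t+1}=\bar m_{t+1}$ otherwise. These kernels satisfy (4), and $y_{t+1}\le m_{t+1}y_t$ for $t\ge N$. This proves (b).

*Proof that* (b) *implies* (c). We concatenate kernels from (b). The resulting bounds on net worth deteriorate with the size of the portfolio, which may be very large on unlikely events. The tolerances must compensate for this. For any sequence of kernels, define $\rho_0=1$ and
$$\rho_{t+1}=\rho_t\min\{1,m_{t+1}\}/(2\beta_t^2).$$
Both $\rho_t$ and $q_t$ depend only on the kernels up to time $t$.

Let $\tau_0=0$, let $\tau_1\ge1$ be any constant, and prescribe the kernels up to $\tau_1$. Suppose that $i\ge1$ and that the kernels have been defined up to a finite stopping time $\tau_i$. On each event $\{\tau_i=j\}$, apply (b) at date $j$ with
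$$\varepsilon=2^{-i}\rho_j/q_j.$$
On that event, let $\tau_{i+1}$ be the termination date of the resulting price system, and use the resulting kernels on $(\tau_i,\tau_{i+1}]$. Then $\tau_{i+1}>\tau_i$, and $\tau_{i+1}$ is $\mathcal F_{\tau_i}$-measurable. Since $\tau_i\ge i$, this defines a deflator $q$.

Let $(x,W)$ be $q$-funded from $N$, and put $U_t=1+W_t^++|x_{t-1}|$. By (1) and (5),
$$|x_t|/\beta_t+E_t[m_{t+1}W_{t+1}]\le\beta_tU_t.$$
Therefore
$$E_t[\min\{1,m_{t+1}\}U_{t+1}]\le1+|x_t|+E_t[m_{t+1}W_{t+1}]\le2\beta_t^2U_t,$$
which means that $E_t[\rho_{t+1}U_{t+1}]\le\rho_tU_t$. Fix $i>N$ and put $Z_t=q_tY_t+2^{-i}\rho_tU_t$. By (6),
$$Z_t\ge E_tZ_{t+1},\qquad t\ge N.\tag{11}$$
On $\{\tau_i=j\}$, Lemma 7 and (7) give $Y_j\ge-\varepsilon(1+|x_{j-1}|)$. Thus $Z_{\tau_i}\ge0$.

Each event $\{\tau_{i-1}=a,\ \tau_i=b\}$ belongs to $\mathcal F_a$. On it, (11) propagates the inequality $Z_b\ge0$ backwards to time $a\vee N$. Hence $Z_{\tau_{i-1}\vee N}\ge0$. Repeating the argument down to $\tau_0=0$ gives $Z_N\ge0$, that is,
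$$q_NY_N\ge-2^{-i}\rho_NU_N.$$
Letting $i\to\infty$ gives $Y_N\ge0$. This proves (c), with the first kernels prescribed.

*Proof of* (8). Multiplying the plan by an $\mathcal F_N$-measurable indicator, we may assume that the right side is finite. Put $W_t=E_t\sum_{j\ge t}q_jc_j^-/q_t$. Then
$$H_t(x_{t-1},x_t)+c_t^++E_t[m_{t+1}W_{t+1}]\le W_t.$$
So $(x,W)$ is $q$-funded from every date $t\ge N$, and (c) gives $Y\ge0$. By (3), we also have $Y_t\ge c_t^++E_t[m_{t+1}Y_{t+1}]$. Iteration and monotone convergence give $q_NY_N\ge E_N\sum_{t\ge N}q_tc_t^+$, which is (8). □

The theorem needs both condition (R) and the reserve in Definition 5.

**Example 9 (Role of the assumptions)** Let the filtration be generated by a random time $\tau\ge1$ that takes every positive integer value with positive probability. The only asset is a frictionless account with zero interest, and borrowing is prohibited from time $\tau$ on. Thus (R) fails before $\tau$. There are no Ponzi schemes, since any debt may fall due at the next date. Yet for any deflator $q$, a debtor can buy at each date the claim that repays the debt if $\tau$ comes next, and borrow the premium. So (c) fails.

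Next, consider a deterministic market with zero interest and one asset, with price $s_t=\frac12+2^{-t-1}$ and dividends $d_t=2^{-t-1}$ for $t\ge1$. The asset is traded only at time $0$, at an additional cost $x^2/2$. No short position can be carried with $W=0$. However, selling $\theta\in(0,1)$ units raises $\theta-\theta^2/2$ against total payments of $\theta/2$. Thus the absence of plain rollovers does not imply (8).

## 6 A series test for Ponzi schemes

We now specialize to unconstrained markets in which new assets may be issued over time. Let $J_{t-1}\subset J_t$. Portfolios in $\mathbb R^{J_{t-1}}$ are extended by zeros, and $[\xi]$ denotes the restriction of $\xi\in\mathbb R^{J_t}$ to $J_{t-1}$. Let
$$H_t(x',x)=s_t\cdot(x-x')+G_t(x-x')-d_t\cdot x',\qquad r_t=[s_t]+d_t,\tag{12}$$
where $s_t\ge0$, $d_t\ge0$, and $G_t\ge0$ is an $\mathcal F_t$-measurable convex normal integrand with $G_t(0)=0$. We assume that there is a constant $k>1$ such that
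$$G_t(x\wedge0)\le G_t(x),\qquad G_t(-\theta z)\le\theta^kG_t(-z)\tag{13}$$
for all $x$, all $z\ge0$ and all $\theta\in(0,1]$.

The first condition says that removing the purchases from an order does not raise its illiquidity cost. It holds whenever costs are additive over assets. The second is a lower bound on the elasticity of selling costs. No upper bound is needed, so market depth may be finite.

Let $l=k/(k-1)$. For $\xi\ge0$, put
$$\Gamma_t(\xi)=G_t^*(-\xi)=\sup_{z\ge0}\{\xi\cdot z-G_t(-z)\},$$
where the second equality comes from (13). The function $\Gamma_t$ is convex, lower semicontinuous and nondecreasing, with $\Gamma_t(0)=0$. Under (R),
$$\Gamma_t(a\xi)\le a^l\,\Gamma_t(\xi)\ \text{ for }a\ge1,\qquad\Gamma_t(\xi)\le\beta_t^2|\xi|\ \text{ for }|\xi|\le1/\beta_t.\tag{14}$$
The first inequality follows from (13) with $\theta=a^{-1/(k-1)}$. For the second, (1) and $s_t\ge0$ give $G_t(-z)\ge|z|/\beta_t-\beta_t$. Hence $\Gamma_t(\xi)\le\beta_t$ when $|\xi|\le1/\beta_t$, and convexity gives the claim.

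For a deflator $q$ and a nondecreasing adapted process $f$, define $\xi_t(f)$ by
$$\xi^j_t(f)=E_t\sum_{u>t}\frac{q_u}{q_t}\,r_u^j\,\Delta f_u,\qquad j\in J_t.$$
One may read $\Delta f_u$ as a spread added to the interest rate. Then $\xi_t(f)$ is the first-order fall in prices that it causes, and $\Gamma_t(\xi_t(f))$ is the largest profit that a seller can extract from that price gap.

**Lemma 10** *Assume (12) and (13), and let $q$ be a deflator. Let $(g_t)_{t\ge N}$ be adapted and nondecreasing, with $g_N=0$ and $g_t=1$ from an $\mathcal F_N$-measurable date on. Put $y_t=(1-g_t)q_t/q_N$. Then*
$$v_t=y_tr_t-\frac{q_t}{q_N}[\xi_t(g)]$$
*makes $(y,v)$ a terminating price system from $N$. Its penalties are*
$$\gamma_t=y_t\,\Gamma_t\big(\xi_t(g)/(1-g_t)\big),$$
*interpreted as zero where $g_t=1$. No other terminating price system with this $y$ has finite penalties.*

**Proof.** We have
$$\xi_t(g)=E_t\big[m_{t+1}\big(r_{t+1}\Delta g_{t+1}+[\xi_{t+1}(g)]\big)\big].\tag{15}$$
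Backward induction gives $0\le\xi_t(g)\le(1-g_t)s_t$, so the stated $v$ terminates and is conditionally integrable.

For an arbitrary terminating $v$, put $\zeta_t=y_ts_t-E_tv_{t+1}$. Substituting $z=x-x'$ in the definition of the penalty gives
$$\gamma_t=\sup\{-\zeta_t\cdot z-y_tb+(y_tr_t-v_t-[\zeta_t])\cdot x'\mid G_t(z)\le b\}.$$
Since $x'$ is free, finiteness requires $v_t=y_tr_t-[\zeta_t]$. By (4), this backward recursion is (15) for $\zeta_tq_N/q_t$. Its only terminating solution is $\zeta_t=(q_t/q_N)\xi_t(g)$, which gives both formulas. □

The criterion below is modeled on a fact from potential theory: a locally finite network is recurrent exactly when it carries a function of finite energy that tends to infinity. See [25, 14] for background. The use of a power of a cutoff function is borrowed from the theory of semilinear equations; see Baras and Pierre [2].

**Theorem 11** *Assume (R), (D), (12) and (13), and let $\mathcal F_0$ be trivial. There are no Ponzi schemes if and only if there are a deflator $q$ and a nondecreasing adapted real process $f$, with every $\xi_t(f)$ finite, such that*
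$$\lim_{t\to\infty}\operatorname{ess\,inf}f_t=\infty\qquad\text{and}\qquad E\sum_{t=0}^\infty q_t\,\Gamma_t(\xi_t(f))<\infty.\tag{16}$$
*Any such $q$ satisfies Theorem 8*(c), *and hence the budget constraint* (8).

**Proof.** *Sufficiency.* Fix $N$ and a constant $L\ge l$. For $t\ge N$, put
$$\psi_t=\big(1-(f_t-f_N)/L\big)^+,\qquad g_t=1-\psi_t^{\,l}.$$
By the first condition in (16), $g$ reaches $1$ by an $\mathcal F_N$-measurable date. For $u>t$ we have $\Delta g_u\le(l/L)\psi_t^{\,l-1}\Delta f_u$, so
$$\xi_t(g)\le(l/L)\,\psi_t^{\,l-1}\xi_t(f).$$
Take the price system of Lemma 10. Where $\psi_t>0$, monotonicity, (14) and convexity give
$$\frac{q_N}{q_t}\gamma_t\le\psi_t^{\,l}\,\Gamma_t\Big(\frac{l\,\xi_t(f)}{L\psi_t}\Big)\le\Gamma_t\Big(\frac lL\xi_t(f)\Big)\le\frac lL\Gamma_t(\xi_t(f)).$$
Elsewhere $\gamma_t=0$. By Lemma 7, every $q$-funded pair from $N$ satisfies
$$Y_N\ge-\frac lL\Big(|\xi_N(f)|\,|x_{N-1}|+E_N\sum_{t\ge N}\frac{q_t}{q_N}\Gamma_t(\xi_t(f))\Big).$$
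Letting $L\to\infty$ gives $Y_N\ge0$.

*Necessity.* Fix $N\ge1$ and kernels $m_1,\dots,m_N$. We prove the following claim for $t=N,N-1,\dots,0$. For every $\mathcal F_t$-measurable $\varepsilon>0$, there are a deflator with these first kernels and a nondecreasing adapted $g$ that vanishes up to time $t$ and equals $1$ from an $\mathcal F_t$-measurable date on, such that
$$\Phi_t:=\big|[\xi_t(g)]\big|+E_t\Big[g_N+\sum_{u=t}^{N-1}|\xi_u(g)|+\sum_{u\ge t}\frac{q_u}{q_t}\Gamma_u(\xi_u(g))\Big]\le\varepsilon.$$

For $t=N$, take $(y,v)$ from Theorem 8(b), which places no condition on the first $N$ kernels. Put $g_u=1-y_uq_N/q_u$ for $u\ge N$. By Lemma 10 and convexity, $[\xi_N(g)]=r_N-v_N$ and $(q_u/q_N)\Gamma_u(\xi_u(g))\le\gamma_u$. So the claim follows from (7).

Let $t<N$, and let $\delta$ be $\mathcal F_t$-measurable with $0<\delta\le1/(2\beta_t)$. Apply the claim at $t+1$ with tolerance $\delta/(1+m_{t+1})$, and let $n'$ be the resulting $\mathcal F_{t+1}$-measurable date. By conditional dominated convergence, there is an $\mathcal F_t$-measurable integer $n>t$ such that $B=\{n'>n\}$ satisfies
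$$E_t[(1+m_{t+1}|r_{t+1}|)1_B]\le\delta.$$
On $B$, redefine $g_u=1$ for all $u>t$. The new $g$ equals $1$ from time $n$ on. For $u>t$, the vector $\xi_u(g)$ becomes zero on $B$ and is unchanged off $B$. By (15), $|\xi_t(g)|\le2\delta$. With $\Phi_{t+1}$ referring to the old $g$, (14) gives
$$\Phi_t\le2|\xi_t(g)|+\Gamma_t(\xi_t(g))+E_t1_B+E_t[(1+m_{t+1})\Phi_{t+1}]\le(6+2\beta_t^2)\delta.$$
Taking $\delta$ small enough proves the claim. At $t=0$, the date $n$ is a constant.

Now start with $N_1=1$ and any kernel $m_1$. Given the kernels up to $N_i$, apply the claim with $N=N_i$, $t=0$ and $\varepsilon=2^{-il}$. This gives a process $g^i$ that equals $1$ from some constant date $N_{i+1}>N_i$ on. Keep the resulting kernels up to $N_{i+1}$. Later kernels do not affect $\xi(g^i)$, so all the estimates hold for the single deflator $q$ obtained in this way.

Put $f=\sum_{i\ge1}g^i$. Then $f_{N_{i+1}}\ge i$. When $N_i>t$, we have $E[g^i_t+|\xi_t(g^i)|]\le2^{-i}$, so $f_t$ and $\xi_t(f)=\sum_i\xi_t(g^i)$ are finite. By convexity, lower semicontinuity and (14),
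$$\Gamma_t(\xi_t(f))\le\sum_i2^{-i}\,\Gamma_t\big(2^i\xi_t(g^i)\big)\le\sum_i2^{-i}2^{il}\,\Gamma_t(\xi_t(g^i)).$$
The expected sum in (16) is therefore at most $1$. □

In the remaining examples, $\mathcal F_0$ is trivial and one new bond with price $1$ is issued at each date $t$. It can be traded only at issue, with illiquidity cost $\lambda_t|x|^k/k$, where $\lambda_t>0$. Then (R) and (13) hold, and $\Gamma_t(\xi)=\lambda_t^{1-l}(\xi^t)^l/l$, where $\xi^t$ is the component of the new bond.

**Example 12 (The Cass criterion)** Let each bond mature after one period. For deterministic $f$ we have $\xi^t_t(f)=\Delta f_{t+1}$. By Hölder's inequality and its converse, a deterministic $f$ satisfying (16) exists if and only if
$$\sum_t\big(E[q_t\lambda_t^{1-l}]\big)^{1-k}=\infty.\tag{17}$$
Thus Ponzi schemes are impossible if (17) holds for some deflator. In a deterministic market the condition is also necessary. For quadratic costs it then reads $\sum_t\lambda_t/q_t=\infty$, which for constant $\lambda$ is the series of Cass [6].

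**Example 13 (The deflator must be chosen)** In Example 12, let $k=2$ and $\lambda=1$. Let the filtration be generated by a random time $\tau$ that takes each value in $\{1,2,\dots,\infty\}$ with positive probability. The bond issued at time $t$ pays $\frac12$ if $t<\tau$ and $1$ otherwise. The deflators are
$$q_t=2^{t\wedge\tau}\,\frac{dQ}{dP}\Big|_{\mathcal F_t},$$
where $Q$ is any law of $\tau$ that charges every positive integer. The choice $Q(\tau=t)=2^{-t}$ gives $Eq_t=t+1$. So (17) holds and there are no Ponzi schemes.

On the other hand, let $Q$ be equivalent to $P$, so that $Q(\tau<\infty)<1$. Sell $z_0=\theta$ bonds at time $0$. Before $\tau$, roll the debt over by selling $z_t$ bonds, where $z_t$ is the smaller root of $z_t-z_t^2/2=z_{t-1}/2$. Repay the debt at time $\tau$. For small $\theta$, the $z_t$ decay geometrically, and
$$2^tz_t=\theta\prod_{u=1}^t(1-z_u/2)^{-1}=\theta(1+O(\theta))$$
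uniformly in $t$. The plan raises $\theta-\theta^2/2$, while its repayments have present value $Q(\tau<\infty)\,\theta(1+O(\theta))$. Hence (8) fails under every equivalent martingale measure.

**Example 14 (Long maturities)** Consider a deterministic market with zero interest and $\lambda=1$. Each bond is amortized so that the fraction $F_j$ remains outstanding after $j$ periods, where $1=F_0\ge F_1\ge\dots\ge0$. Let $\Lambda_n=F_0+\dots+F_{n-1}$ be its average life truncated at $n$. Then Ponzi schemes exist if and only if
$$\sum_{n\ge1}\Lambda_n^{-k}<\infty.$$

Suppose that the series converges, and sell $z_t=\theta/\Lambda_{t+1}$ bonds at time $t$. The debt at time $n\ge1$ is $B_n=\sum_{t<n}z_tF_{n-1-t}\ge\theta$. With $B_0=0$, the reserve
$$W_n=B_n-\theta+\sum_{t\ge n}z_t^k/k$$
makes the strategy funded. For small $\theta>0$, we have $Y_0=W_0<0$.

Suppose that the series diverges. By the converse of Hölder's inequality, there are $a_n\ge0$ with $\sum a_n^l<\infty$ and $\sum a_n/\Lambda_n=\infty$. Put $\Delta f_u=\sum_{n\ge u}a_n/(n\Lambda_n)$. Then $f_t\to\infty$, and every component of $\xi_t(f)$ is at most
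$$\sum_{u>t}F_{u-t-1}\Delta f_u=\sum_{n>t}\frac{a_n\Lambda_{n-t}}{n\Lambda_n}\le\sum_{n>t}\frac{a_n}n.$$
The $l$th powers of the right side are summable in $t$, by the dual Hardy inequality [10, Theorem 331]. So Theorem 11 applies.

For $F_j=(1+j)^{-a}$ with $a>0$, Ponzi schemes thus exist exactly when $a<1-1/k$. In that range each bond is fairly priced and fully repaid, and trading costs are the same at all dates, yet the issuer's debt is never settled.
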